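# Operator Allocation for Multi-Robot Assistance: A Short Proof of Indexability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the restless bandit model in which a few human operators assist a fleet of robots that can break down. Dahiya, Akbarzadeh, Mahajan and Smith showed that the model is indexable when two explicit inequalities hold at every task. Their proof differentiates the value function and solves a linear system for each combination of optimal actions. We prove the same theorem without derivatives and without identifying any optimal action. The starting point is that a change in the value function lies between the changes in the two $Q$-values. A violation of indexability then yields three linear inequalities, and two eliminations show that they are inconsistent.

## I. Introduction

A fleet of semi-autonomous robots usually has more robots than human operators, so the operators' time must be rationed. An exact dynamic program for this decision grows exponentially with the fleet. The Whittle index policy [1] avoids this growth by scoring the robots one at a time. The scores are defined only if the model is *indexable*: raising the price of assistance must never make a robot request help that it previously declined.

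The work closest to ours is that of Dahiya, Akbarzadeh, Mahajan and Smith [2], who introduced the model studied here and gave sufficient conditions for its indexability. Their argument is the only proof of these conditions that we know, and our comparisons refer to its arXiv version. It uses piecewise linearity to differentiate with respect to the price away from finitely many points. It then treats four combinations of optimal actions for a normal state and two actions for a fault state. One of the resulting coefficients is controlled through a large rational identity in the transition probabilities.

Our contributions are the following:

1) We prove Theorem 1 of [2] with its hypotheses unchanged. We also recover the stronger property obtained in its proof, namely monotonicity of the benefit function.

2) We replace the differentiation and the enumeration of optimal actions by one inequality for the minimum of two numbers.

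3) We remove the rational identity. Its role is taken by subtracting a constant from the three unknowns.

### A. Background and Related Work

Restless bandits are due to Whittle [1], and [3] surveys the subject. General sufficient conditions for indexability include the partial conservation laws of Niño-Mora [4] and the conditions of Akbarzadeh and Mahajan [5]. A given finite instance can also be tested numerically [6]. Our proof invokes none of these results.

Several ideas below come from this literature. From [2] we keep the reduction to the benefit function, the range $[0,1/(1-\gamma)]$ for slopes of the value function, and the treatment of one task at a time. Comparing value functions at two prices, in place of differentiating, appears in [5, Lemma 2]. The difference $\delta_1-\delta_0$ in our proof is a finite-difference form of the marginal work of [4]. We prove every fact that we need, apart from the textbook existence and uniqueness of the solution of a finite discounted Bellman equation [7].

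### B. Organization

Section II describes the model, and Section III defines indexability. Section IV states the theorem, and Section V discusses the argument. The full proof is in the Appendix.

## II. Multi-Robot Assistance Problem

We use the model of [2], with $K$ robots and $M\le K$ interchangeable operators.

### A. Model of the robots

Each robot has its own parameters, and we suppress its label. A robot works through tasks $1,\dots,N$. During task $n$ it is in the *normal* state $(n,0)$ or the *fault* state $(n,1)$. After the last task it enters the *terminal* state $(N+1,0):=(G,0)$, which it never leaves. Let $\mathcal X$ be the set of these $2N+1$ states.

At each step the robot is either autonomous ($a=0$) or teleoperated ($a=1$). From a state $(n,s)$ with $n\le N$, it moves

- to $(n+1,0)$ with probability $p^a_{ns}$,
- to $(n,1-s)$ with probability $q^a_{ns}$,
- to $(n,s)$ with probability $r^a_{ns}=1-p^a_{ns}-q^a_{ns}$.

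We write $T(x'|x,a)$ for this kernel. A step costs $C(x,a)\ge0$, with zero cost in the terminal state.

### B. Problem objective

At most $M$ robots are teleoperated at each step. The aim is to minimize the fleet's expected total cost, discounted by $\gamma\in(0,1)$. The assumptions are:

- **(A1)** The robots move independently, given their modes.
- **(A2)** An operator can clear a fault: $p^1_{n1}+q^1_{n1}>0$.
- **(A3)** An unassisted robot cannot: $p^0_{n1}=q^0_{n1}=0$.

## III. Overview of Restless Multi-Armed Bandits

By (A1), the fleet is a restless multi-armed bandit with one arm per robot. Teleoperation is the *active* action and autonomous operation is the *passive* action.

Whittle's relaxation replaces the limit on operators by a penalty $\lambda\in\mathbb R$ for each active step. The value function of one robot is then the unique solution of

$$
V_\lambda(x)=\min_{a\in\{0,1\}}Q_\lambda(x,a),\qquad
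Q_\lambda(x,a)=C(x,a)+\lambda a+\gamma\sum_{x'\in\mathcal X}T(x'|x,a)V_\lambda(x'). \tag{1}
$$

As in [2], ties are resolved in favour of the passive action.

**Definition 1 (Passive set).** The passive set at penalty $\lambda$ is $\mathcal P(\lambda)=\{x\in\mathcal X: Q_\lambda(x,0)\le Q_\lambda(x,1)\}$.

**Definition 2 (Indexability).** A robot is indexable if $\mathcal P(\lambda)\subseteq\mathcal P(\mu)$ whenever $\lambda\le\mu$. The fleet is indexable if each robot is.

## IV. Indexability of the Assistance Problem

Following [2], define the *benefit function* $B_\lambda(x)=Q_\lambda(x,1)-Q_\lambda(x,0)$.

**Lemma 1.** If $B_\lambda(x)$ is non-decreasing in $\lambda$ for every $x$, then the robot is indexable.

*Proof.* We have $x\in\mathcal P(\lambda)$ exactly when $B_\lambda(x)\ge0$. ∎

**Theorem 1 (Dahiya, Akbarzadeh, Mahajan and Smith [2]).** For each task $n$, let

$$
\alpha_1(n)=1+\frac{\gamma q^1_{n0}}{1-\gamma r^1_{n1}}
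+\frac{\gamma q^0_{n0}\left(\gamma r^1_{n0}+\dfrac{\gamma^2q^1_{n0}q^1_{n1}}{1-\gamma r^1_{n1}}-1\right)}
{1-\gamma r^1_{n1}-\gamma r^0_{n0}+\gamma^2r^1_{n1}r^0_{n0}-\gamma^2q^0_{n0}q^1_{n1}},
$$

$$
\beta_0(n)=\frac{\gamma(p^1_{n0}-p^0_{n0})+\gamma^2(p^0_{n0}r^1_{n0}-p^1_{n0}r^0_{n0})}{1-\gamma r^0_{n0}}.
$$

Suppose that

$$
\alpha_1(n)\ge0\quad\text{and}\quad\frac{\beta_0(n)}{1-\gamma}\ge-1\qquad\text{for } n=1,\dots,N. \tag{2}
$$

Then $B_\lambda(x)$ is non-decreasing in $\lambda\in\mathbb R$ for every $x\in\mathcal X$, and the robot is indexable.

*Proof.* The proof is given in the Appendix. ∎

In particular, a fleet whose robots all satisfy (2) is indexable.

## V. Conclusions and Discussion

We have reduced the indexability theorem of [2] to three linear inequalities. The argument also separates the roles of the two conditions in (2). These roles are determined by the sign of one number $\kappa$, defined in (6) below, which compares the discounted risks of a fault under the two modes. The condition on $\beta_0(n)$ covers tasks where teleoperation does not lower this risk. The condition on $\alpha_1(n)$ covers tasks where it does.

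The proof uses neither (A2) nor any restriction on the costs. The conditions themselves are those of [2], and they are not necessary for a particular instance to be indexable.

## Appendix

Fix $\lambda<\mu$ and form the difference quotients

$$
\delta(x)=\frac{V_\mu(x)-V_\lambda(x)}{\mu-\lambda},\qquad
\delta_a(x)=\frac{Q_\mu(x,a)-Q_\lambda(x,a)}{\mu-\lambda}.
$$

The costs in (1) cancel, leaving

$$
\delta_a(x)=a+\gamma\sum_{x'\in\mathcal X}T(x'|x,a)\,\delta(x'). \tag{3}
$$

Since $B_\mu-B_\lambda=(\mu-\lambda)(\delta_1-\delta_0)$, we must show that $\delta_0(x)\le\delta_1(x)$ at every state.

### A. Preliminary Results

**Lemma 2.** For every $x\in\mathcal X$,

$$
\min_a\delta_a(x)\le\delta(x)\le\max_a\delta_a(x), \tag{4}
$$

and $0\le\delta(x)\le1/(1-\gamma)$.

*Proof.* If two numbers each change by an amount in a given interval, so does their minimum. This proves (4). By (3) and (4),

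$$
\min_x\delta(x)\ge\gamma\min_x\delta(x)\qquad\text{and}\qquad\max_x\delta(x)\le1+\gamma\max_x\delta(x),
$$

which give the two bounds. ∎

**Lemma 3.** If $x$ is a fault state or the terminal state, then $\delta_0(x)\le\delta(x)\le\delta_1(x)$.

*Proof.* The passive action keeps the robot at $x$, so $\delta_0(x)=\gamma\delta(x)\le\delta(x)$. Also $\delta_1(x)\ge1$ by (3). If $\delta(x)$ exceeded $\delta_1(x)$, it would be positive and so would exceed $\delta_0(x)$ too, contrary to (4). ∎

### B. Proof of Theorem 1

By Lemmas 1 and 3, only the normal states remain. Suppose that $\delta_1(z)<\delta_0(z)$ at some $z=(n,0)$ with $n\le N$. Let $e=(n,1)$ and $z'=(n+1,0)$, and put

$$
u=\delta(z),\qquad v=\delta(e),\qquad w=\delta(z'),\qquad c=1-(1-\gamma)w.
$$

These four numbers are non-negative by Lemma 2.

Write $(p_a,q_a,r_a)=(p^a_{n0},q^a_{n0},r^a_{n0})$ for $a\in\{0,1\}$, and $(p_e,q_e,r_e)=(p^1_{n1},q^1_{n1},r^1_{n1})$. For $i\in\{0,1,e\}$, let

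$$
d_i=1-\gamma r_i=(1-\gamma)+\gamma q_i+\gamma p_i>\gamma q_i.
$$

By (4) we have $\delta_1(z)\le u\le\delta_0(z)$, and by Lemma 3 we have $v\le\delta_1(e)$. Written out with (3), these inequalities are

$$
\begin{aligned}
d_1u&\ge1+\gamma q_1v+\gamma p_1w,\\
d_0u&\le\gamma q_0v+\gamma p_0w,\\
d_ev&\le1+\gamma q_eu+\gamma p_ew.
\end{aligned}\tag{5}
$$

At least one of the first two is strict, because $\delta_1(z)<\delta_0(z)$.

Eliminating $u$ will produce the coefficients

$$
\kappa=\gamma q_1-\frac{d_1}{d_0}\gamma q_0,\qquad m=d_e-\frac{\gamma^2q_0q_e}{d_0}. \tag{6}
$$

Here $m>0$, since $d_0>\gamma q_0$ and $d_e>\gamma q_e$. In this notation, the constants of the theorem are

$$
\beta_0(n)=\gamma p_1-\frac{d_1}{d_0}\gamma p_0,\qquad \alpha_1(n)=1+\frac{\kappa}{m}. \tag{7}
$$

Indeed, the numerator of $\beta_0(n)$ is $\gamma p_1d_0-\gamma p_0d_1$. The long denominator in $\alpha_1(n)$ is $d_0m$, so

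$$
m\bigl(\alpha_1(n)-1\bigr)=\frac{\gamma q_1}{d_e}\Bigl(m+\frac{\gamma^2q_0q_e}{d_0}\Bigr)-\frac{d_1}{d_0}\gamma q_0=\kappa.
$$

**Step 1: The condition on $\beta_0(n)$ forces $\kappa<0$.** Eliminating $u$ between the first two lines of (5) gives

$$
1+\kappa v+\beta_0(n)w<0.
$$

By (2), $1+\beta_0(n)w\ge1-(1-\gamma)w=c\ge0$. Hence $\kappa v<0$, and so $\kappa<0$.

**Step 2: The condition on $\alpha_1(n)$ gives a contradiction.** Put $\bar u=u-w$ and $\bar v=v-w$. From each line of (5), subtract the corresponding identity $d_iw=(1-\gamma)w+\gamma q_iw+\gamma p_iw$. After dropping the term $-(1-\gamma)w\le0$ from the second line, we obtain

$$
d_1\bar u\ge c+\gamma q_1\bar v,\qquad
d_0\bar u\le\gamma q_0\bar v,\qquad
d_e\bar v\le c+\gamma q_e\bar u.
$$

One of the first two inequalities is still strict. Substituting $\bar u\le\gamma q_0\bar v/d_0$ into the first and the third gives

$$
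c+\kappa\bar v<0\qquad\text{and}\qquad m\bar v\le c.
$$

Since $\kappa<0<m$, it follows from (7) and (2) that

$$
0>c+\kappa\bar v\ge c\Bigl(1+\frac{\kappa}{m}\Bigr)=c\,\alpha_1(n)\ge0,
$$

a contradiction.

Thus $\delta_0\le\delta_1$ at every state. Since $\lambda<\mu$ were arbitrary, $B_\lambda(x)$ is non-decreasing in $\lambda$ for every $x$, and the robot is indexable by Lemma 1. ∎
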